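# Shocks, Adjoint Functions, and Spurious Minima in Deterministic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon, free-endpoint control problems in $R^d$ with an arbitrary control set. The data are assumed to have locally Lipschitz first derivatives in time and state, with local bounds that are uniform in the control. The shock set consists of the points at which some supergradient of the value function violates the Hamilton–Jacobi–Bellman equation. We prove that the nonempty strict sublevel sets of the cost are $k$-connected for all initial data if and only if the shock set has zero $(d-k)$-dimensional Hausdorff measure. In particular, the cost has a suboptimal valley for some initial data exactly when the shock set has positive $d$-dimensional measure. We also obtain a sharp bound for the barriers between controls. The shock set is empty exactly when the superdifferential in the state consists everywhere of limits of adjoints along minimizing sequences, and exactly when all these sublevel sets have trivial homotopy groups.

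**Key Words.** Optimal control, maximum principle, dynamic programming, superdifferential, shocks, control landscapes, Hausdorff measure.

## 1. Introduction

For $(s,y)\in[0,1)\times R^d$, let $C_{sy}$ be the problem

$$\text{minimize } J(s,y;u)=\int_s^1L(t,x(t),u(t))\,dt+h(x(1)),\tag{1a}$$

$$\text{subject to } \dot x(t)=f(t,x(t),u(t)),\qquad x(s)=y.\tag{1b}$$

The controls form the space $U_{ad}[s,1]$ of measurable maps from $[s,1]$ into a nonempty set $\Gamma\subset R^l$. We give this space the topology of convergence in measure. For bounded $\Gamma$, this is the topology of $L^p$, $1\le p<\infty$. Let $V(s,y)$ be the infimum in (1), let $V(1,\cdot)=h$, and put

$$H(t,x,u,q)=-q\cdot f(t,x,u)-L(t,x,u),\qquad \bar H(t,x,q)=\sup_{u\in\Gamma}H(t,x,u,q).$$

Every control has an adjoint function $\psi$, determined along its trajectory by

$$\dot\psi=-f_x^T\psi-L_x,\qquad \psi(1)=h_x(x(1)).\tag{2}$$

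According to the maximum principle (MP), an optimal control satisfies

$$H(t,x(t),u(t),\psi(t))=\bar H(t,x(t),\psi(t)),\quad\text{a.e. }t.\tag{3}$$

Dynamic programming (DP) leads instead to the Hamilton–Jacobi–Bellman (HJB) equation

$$V_t=\bar H(t,x,V_x).\tag{4}$$

Clarke and Vinter (Ref. 1) and Zhou (Ref. 2) connected the two methods without assuming that $V$ is smooth. Zhou proved that, along an optimal trajectory,

$$\psi(t)\in D_x^+V(t,x(t)),\tag{5}$$

and that, for a.e. $t$,

$$p=\bar H(t,x(t),q)\quad\text{for every }(p,q)\in D^+V(t,x(t)).\tag{6}$$

These relations concern controls that are already known to be optimal. The practical difference between the two methods lies elsewhere. DP is global, whereas a method based on the MP may stop in a suboptimal valley of $J$. Can one tell from $V$, which records only the minimum, whether such valleys exist?

We show that one can, by asking where (6) fails. Call the set $\Sigma\subset(0,1)\times R^d$ of such points the *shock set*. It is contained in the nondifferentiability set of $V$ and can be much smaller. Under Assumptions (A1)–(A3) below, which require more smoothness than Ref. 2, we prove the following.

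1. For $0\le k\le d$, the sets $\{u:J(s,y;u)<c\}$ are $k$-connected for all $(s,y)$ and all $c>V(s,y)$ if and only if $\mathcal H^{d-k}(\Sigma)=0$ (Theorem 3.2). Suboptimal valleys occur for some initial data if and only if $\mathcal H^d(\Sigma)>0$ (Corollary 3.1).
2. Whatever the size of $\Sigma$, the barriers between controls are bounded by a time integral of the defect in (6) (Theorem 3.1). The bound is sharp.
3. The adjoints of minimizing sequences fill $D_x^+V$ everywhere if and only if $\Sigma$ is empty (Theorem 3.3). For compact $\Gamma$ and relaxed controls, this is necessary for the MP to be a sufficient condition. It is equivalent to sufficiency when extremals are determined by their terminal states (Theorem 3.4).

No convexity, controllability, or nondegeneracy is assumed, and $\bar H$ need not be differentiable. Bang-bang, singular, and chattering controls are all allowed.

The closest earlier results known to us are these. Caroff and Frankowska (Ref. 3) related the smoothness of $V$ to the crossing of characteristics for smooth Hamiltonians. Barron, Cannarsa, Jensen, and Sinestrari (Ref. 4) studied the regularity of functions that are viscosity solutions in both time directions, which corresponds to $\Sigma=\emptyset$. The structure and topology of singular sets themselves are treated in Refs. 5–7. For distance functions, theorems of Vlasov and Tsar'kov relate nearest points and continuous near-best approximations to the connectedness of intersections with balls; see Ref. 8. Spurious minima have been studied in quantum control under controllability hypotheses (Ref. 9), and in discrete time by comparison with local minima of the DP steps (Ref. 10). We know of no earlier result that determines the connectivity of the sublevel sets of $J$ from the value function.

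## 2. Adjoint Functions and the Shock Set

This section contains the assumptions, the definitions, and the lemmas used later. Write $n=d+1$, $z=(t,x)$, $Q=(0,1)\times R^d$, and $F=(1,f)$. The symbol $D$ denotes differentiation in $z$. We assume throughout:

**(A1)** $f$ and $L$ are defined on $R^n\times\Gamma$ and are differentiable in $z$, and $f,L,Df,DL$ are continuous;

**(A2)** on every bounded set of $z$, the functions $f,L,Df,DL$ are bounded and Lipschitz in $z$, uniformly in $u$, and $h$ has a locally Lipschitz gradient;

**(A3)** $|f(t,x,u)|\le\text{const}\,(1+|x|)$.

We rescale time in order to identify each $U_{ad}[s,1]$ with $\mathcal U=U_{ad}[0,1]$. For $z=(s,y)$ with $s\le1$, $u\in\mathcal U$, and $0\le r\le1$, define

$$Z_r(z,u)=z+(1-s)\int_0^rF(Z_\tau(z,u),u(\tau))\,d\tau,$$

$$\Lambda_r(z,u)=(1-s)\int_0^rL(Z_\tau(z,u),u(\tau))\,d\tau.$$

Let $I(z,u)=\Lambda_1+h(X_1)$, where $X_1$ is the state component of $Z_1$. Then $I$ is the rescaled cost $J$, and $V(z)=\inf_uI(z,u)$.

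**Lemma 2.1.** For $z$ in a bounded set, $Z_r,\Lambda_r,I$ and their first derivatives in $z$ are bounded and Lipschitz in $z$, uniformly in $(r,u)$. They are continuous in $(z,u)$. Moreover, $I_y=\psi(s)$, and

$$|DZ_r\,v|\ge(1-r)|v|/C,\qquad v\in R^n.\tag{7}$$

**Proof.** The first assertions follow from the variational equation, Gronwall's inequality, and dominated convergence. The matrix $DZ_r$ is block triangular. Its diagonal blocks are $1-r$ and a fundamental matrix of the linearized state equation, which gives (7). □

Consequently, on each bounded convex subset of $[0,1]\times R^d$, the function $V$ is Lipschitz and $V-\kappa|z|^2/2$ is concave for some $\kappa>0$. Recall that $P\in D^+V(z)$ means

$$V(z')\le V(z)+P\cdot(z'-z)+o(|z'-z|).$$

The set $D_x^+V$ is defined in the same way with time fixed. For $P\in D^+V(z)$ and $P'\in D^+V(z')$, concavity gives

$$V(z')\le V(z)+P\cdot(z'-z)+\tfrac\kappa2|z'-z|^2,\qquad (P-P')\cdot(z-z')\le\kappa|z-z'|^2.\tag{8}$$

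**Definition 2.1.** For $P=(p,q)\in R\times R^d$, put

$$G(z,P)=p-\bar H(z,q)=\inf_{v\in\Gamma}\{P\cdot F(z,v)+L(z,v)\}.$$

The *defect* and the *shock set* are

$$\delta(z)=\max_{P\in D^+V(z)}G(z,P),\qquad \Sigma=\{z\in Q:\delta(z)>0\}.$$

The function $G$ is locally Lipschitz, and it is concave in $P$. For smooth, strictly convex Hamiltonians, the quantity $\delta$ also arises in the study of motion inside shocks (Ref. 11).

**Definition 2.2.** For $z=(s,y)\in Q$, let $A(z)$ be the set of all limits of $DI(z,u_i)$ with $I(z,u_i)\to V(z)$. Let $\Psi(z)\subset R^d$ be its projection on the state components.

Both sets are nonempty and compact. By Lemma 2.1, $\Psi(z)$ is the set of limits of the initial adjoints $\psi(s)$ along minimizing sequences.

The next lemma adapts results of Ref. 2 to minimizing sequences. Part (i) is the usual formula for a marginal function (Ref. 6).

**Lemma 2.2.** Let $z\in Q$.

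(i) $D^+V(z)=\operatorname{co}A(z)$ and $D_x^+V(z)=\operatorname{co}\Psi(z)$.

(ii) $G(z,\cdot)\ge0$ on $D^+V(z)$, and $G(z,\cdot)=0$ on $A(z)$. Hence,
$$A(z)=\{(\bar H(z,q),q):q\in\Psi(z)\}.$$

(iii) An optimal trajectory does not meet $\Sigma$ after its initial time.

**Proof.** (i) Fix $e\in R^n$. For $P\in A(z)$, Taylor's formula for $I$ gives

$$V(z+\theta e)\le V(z)+\theta P\cdot e+C\theta^2.$$

Let $u_\theta$ be $\theta^2$-optimal at $z+\theta e$. These controls are minimizing at $z$ as $\theta\downarrow0$, and

$$V(z+\theta e)\ge V(z)+\theta DI(z,u_\theta)\cdot e-C\theta^2.$$

Thus, the derivative of $V$ in the direction $e$ is $\min_{P\in A(z)}P\cdot e$. Both formulas follow by separation of convex sets.

(ii) Using a constant control $v$ for a time $\theta$, we get

$$V(z)\le\theta L(z,v)+V(z+\theta F(z,v))+C\theta^2.$$

Hence, $G\ge0$ on $D^+V(z)$.

Now let $z=(s,y)$, let $u_i$ be minimizing, and suppose that $P_i=DI(z,u_i)\to P$. Rescale $u_i$ to a control $\tilde u$ on $[s-\theta,1]$. By solving the state equation backward, choose $z'=(s-\theta,y')$ whose trajectory under $\tilde u$ passes through $z$. The part of this trajectory after time $s$ costs at least $V(z)$. Therefore,

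$$\begin{aligned}V(z)&\le I(z',u_i)-\int_{s-\theta}^sL(z,\tilde u)\,dt+C\theta^2\\&\le I(z,u_i)-\int_{s-\theta}^s\{P_i\cdot F(z,\tilde u)+L(z,\tilde u)\}\,dt+C'\theta^2\\&\le I(z,u_i)-\theta G(z,P_i)+C'\theta^2.\end{aligned}$$

Letting $i\to\infty$ and then $\theta\downarrow0$ gives $G(z,P)\le0$.

(iii) Let $z=(t,x(t))$ be a noninitial point of an optimal trajectory, and let $P\in D^+V(z)$. By (8),

$$\int_{t-\theta}^tL\,d\tau=V(t-\theta,x(t-\theta))-V(z)\le-\int_{t-\theta}^tP\cdot F\,d\tau+C\theta^2.$$

It follows that $\theta G(z,P)\le C'\theta^2$, so that $G(z,P)\le0$. □

**Remark 2.1.** By (i) and (ii), $V$ is not differentiable at any point of $\Sigma$. If $\bar H$ is strictly convex in $q$, then $\Sigma$ is the whole nondifferentiability set in $Q$. Indeed, $G$ is then positive at the midpoint of any two distinct elements of $A(z)$.

We write $\mathcal H^j$ for the $j$-dimensional Hausdorff measure in $R^n$. For $j\le0$, the statement $\mathcal H^j(E)=0$ means that $E$ is empty. The following fact holds for all semiconcave functions (Refs. 6, 12).

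**Lemma 2.3.** For $1\le j\le n$, the set $\{z\in Q:\dim D^+V(z)\ge j\}$ has $\sigma$-finite $\mathcal H^{n-j}$ measure.

The next lemma is the key step. If the shock set is small, then $V$ has smooth approximations whose Hessians are very negative in many directions wherever the HJB defect is large. It uses the sup-convolution of Lasry and Lions (Ref. 13). For a function $\eta$ of time, we write $\eta(z)=\eta(t)$.

**Lemma 2.4.** Let $\eta:[0,1]\to[0,\infty)$ be continuous, let $k\ge0$ be an integer, and let $N\subset Q$ be open. Suppose that

$$\mathcal H^{d-k}\{z\in N:\delta(z)>\eta(z)\}=0.\tag{9}$$

Let $E\subset N$ be compact. Let $C_0$ be a Lipschitz constant of $V$ on a cylinder $B=[0,1]\times\{|x|\le R\}$ whose interior contains $E$. Then, for all $\alpha,M>0$, there is $W\in C_c^\infty(R^n)$ such that, at every $z\in E$:

(i) $|W(z)-V(z)|\le\alpha$ and $|DW(z)|\le C_0$;

(ii) if $G(z,DW(z))\ge\eta(z)+\alpha$, then $D^2W(z)$ has at least $k+2$ eigenvalues $\le-M$.

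For $k\ge d$, assertion (ii) says that its hypothesis never holds.

**Proof.** We may assume that $N\subset\operatorname{int}B$. Choose an open set $N'\supset E$ with compact closure in $N$. For small $\epsilon>0$ and $\zeta\in N'$, let

$$V^\epsilon(\zeta)=\max_{z\in B}\{V(z)-|z-\zeta|^2/(2\epsilon)\}.$$

The expression in braces is strictly concave. Its unique maximizer $\pi(\zeta)$ is within $2C_0\epsilon$ of $\zeta$, so it lies in $N$. Thus, $V^\epsilon$ is differentiable, and

$$DV^\epsilon(\zeta)=(\pi(\zeta)-\zeta)/\epsilon\in D^+V(\pi(\zeta)).$$

In particular, $|DV^\epsilon|\le C_0$. By (8),

$$(1-\kappa\epsilon)|\pi(\zeta)-\pi(\zeta')|^2\le(\pi(\zeta)-\pi(\zeta'))\cdot(\zeta-\zeta').$$

Hence, $\pi$ is Lipschitz. Almost everywhere, $D\pi=\mathrm{Id}+\epsilon D^2V^\epsilon$ is symmetric, with eigenvalues in $[0,(1-\kappa\epsilon)^{-1}]$.

Consider the open set

$$O=\{\zeta\in N':G(\pi(\zeta),DV^\epsilon(\zeta))>\eta(\pi(\zeta))\}.$$

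Its image under $\pi$ lies in the null set (9). If $k\ge d$, then $O$ is empty. Otherwise, put $j=d-k$. Apply the area formula to $\pi$ on the intersection of $O$ with any translate of a coordinate $j$-plane. The $j$-dimensional Jacobian vanishes a.e. on that intersection. By Fubini's theorem, at a.e. point of $O$, any $j$ columns of $D\pi$ are linearly dependent. Therefore,

$$\operatorname{rank}D\pi\le j-1,\qquad\operatorname{tr}D\pi\le\frac{j-1}{1-\kappa\epsilon},\quad\text{a.e. in }O.\tag{10}$$

Let $W$ be a mollification of $V^\epsilon$, cut off away from $E$. Choose first $\epsilon$ and then the mollification radius sufficiently small. Then (i) holds. Also, by uniform continuity of $G$ and $\eta$, the mollification ball lies in $O$ whenever its center $z\in E$ satisfies the hypothesis of (ii). This settles the case $k\ge d$.

If $k<d$, the matrix $\mathrm{Id}+\epsilon D^2W(z)$ at such a point is an average of $D\pi$ over a subset of $O$. It is therefore positive semidefinite and satisfies the trace bound in (10). For small $\epsilon$, its $j$th largest eigenvalue is at most

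$$\frac{j-1}{j(1-\kappa\epsilon)}\le1-\frac1{2n}.$$

Thus, $n-j+1=k+2$ eigenvalues of $D^2W(z)$ are at most $-1/(2n\epsilon)$. For small $\epsilon$, this is less than $-M$. □

The last lemma chooses directions of second-order descent continuously over a family of dimension $k+1$. The underlying principle, that a low-dimensional family can avoid critical points of high index, is classical (Refs. 14, 15).

**Lemma 2.5.** Let $B\subset R^{k+1}$ be compact. Let $b(\lambda)\in R^n$ and the symmetric matrix $S(\lambda)$ depend continuously on $\lambda\in B$. Suppose that each $S(\lambda)$ has at least $k+2$ eigenvalues $\le-4$. Then, for every $\beta>0$, there is a continuous field $e$ of unit vectors on $B$ such that

$$b\cdot e\le\beta,\qquad e^TSe\le-1.$$

**Proof.** Choose polynomial maps $b_1$ and $S_1=S_1^T$ with $|b-b_1|\le\beta/2$ and $\|S-S_1\|\le1$ on $B$. Let $R(\lambda)$ be the positive part of the matrix $-S_1(\lambda)-2\,\mathrm{Id}$. It is Lipschitz in $\lambda$, and it has at least $k+2$ eigenvalues $\ge1$.

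We claim that, for a.e. $a$ in the unit ball of $R^n$, the field $R(b_1+a)$ has no zero on $B$. Cover $B$ by $O(\theta^{-k-1})$ balls of radius $\theta$ with centers $\lambda_i\in B$. A zero in the $i$th ball forces

$$|R(\lambda_i)(b_1(\lambda_i)+a)|\le C\theta.$$

This confines $a$ to a set of measure $O(\theta^{k+2})$. The exceptional set thus has measure $O(\theta)$ for every small $\theta$, which proves the claim.

Take such an $a$ with $|a|\le\beta/2$, and put

$$e=-R(b_1+a)/|R(b_1+a)|.$$

Since $R\ge0$, we have $(b_1+a)\cdot e\le0$. Since $e$ lies in the range of $R$, we have $e^TS_1e\le-2$. Both assertions follow. □

## 3. Main Results

We begin with the barrier estimate. Let $K$ be the closed unit ball of $R^{k+1}$. For $k=0$, the theorem concerns paths joining two given controls.

**Theorem 3.1.** Assume (A1)–(A3), and let $(s,y)\in[0,1)\times R^d$. Let $N\subset R^n$ be an open set containing the closure of the union of the graphs of all trajectories from $(s,y)$. Let $k\ge0$ be an integer, let $\eta\ge0$ be continuous on $[0,1]$, and suppose that

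$$\delta(t,x)\le\eta(t)\quad\text{for }\mathcal H^{d-k}\text{-a.e. }(t,x)\in N\cap Q.$$

Then, for every $\epsilon>0$, each continuous map $\gamma:\partial K\to U_{ad}[s,1]$ has a continuous extension to $K$ such that

$$\max_KJ(s,y;\gamma)\le\max_{\partial K}J(s,y;\gamma)+\int_s^1\eta(t)\,dt+\epsilon.\tag{11}$$

**Proof.** We construct the controls in short time steps. Where the defect is small, we choose the next control greedily. Where it is large, we pay for the step by moving the initial point in a direction of negative curvature.

*Step 1. Parameters.* Put $z_0=(s,y)$ and $c_0=\max_{\partial K}I(z_0,\gamma)$. Then $c_0\ge V(z_0)$. Define

$$J_r(z,u)=\Lambda_r(z,u)+V(Z_r(z,u)).$$

Clearly, $J_r\le I$. There is $C_1\ge3$ such that, for all small $\alpha>0$, all $u$, and $|z-z_0|\le\alpha$,

$$J_\alpha(z_0,u)\le c_0+(C_1-1)\alpha,\qquad I(z_0,u)\le J_{1-\alpha}(z,u)+C_1\alpha.\tag{12}$$

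Fix such an $\alpha$, and let

$$c(r)=c_0+C_1\alpha+10\alpha r+\int_s^{s+r(1-s)}\eta(t)\,dt.$$

From now on, $r\in[\alpha,1-\alpha]$, and $z=(s',y')$ satisfies $|z-z_0|\le2\rho$. We choose $\rho\le\alpha/2$ so small that $0<1-s'\le2$, that all the points $Z_r(z,u)$ lie in a compact set $E\subset N\cap Q$, and that

$$(1-s')\,\eta(Z_r(z,u))\le c'(r)-9\alpha.\tag{13}$$

Next, choose $\mu>0$ with $\mu\rho^2\ge c(1)+\sup|J_r|+\alpha$. Let $W$ be given by Lemma 2.4, with $M$ to be fixed in a moment, and put

$$\Phi_r(z,u)=\mu|z-z_0|^2+\Lambda_r(z,u)+W(Z_r(z,u)).$$

By the choice of $\mu$,

$$\Phi_r(z,u)\le c(1)\quad\text{implies}\quad|z-z_0|\le\rho.\tag{14}$$

For $|z-z_0|\le\rho$ and $|v|\le\rho$, Taylor's formula gives

$$\Phi_r(z+v,u)\le\Phi_r(z,u)+b\cdot v+v^TSv+C_W|v|^3,\tag{15}$$

where

$$b=D\Phi_r(z,u),\qquad S=(\mu+C_2)\,\mathrm{Id}+\tfrac12(DZ_r)^TD^2W(Z_r)\,DZ_r.$$

The constant $C_2$ depends only on the bounds of Lemma 2.1 and on the bound $|DW|\le C_0$. It is therefore independent of $M$. By (7), we can fix $M$ so large that $S$ has at least $k+2$ eigenvalues $\le-4$ whenever $g(Z_r(z,u))\ge\alpha$, where

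$$g(\zeta)=G(\zeta,DW(\zeta))-\eta(\zeta).$$

Let $T$ be a Lipschitz constant of $r\mapsto\Phi_r(z,u)$, uniform in $(z,u)$. Finally, choose finitely many $v_i\in\Gamma$ and a continuous partition of unity $(\theta_i)$ on $E$ such that

$$DW(\zeta)\cdot F(\zeta,v_i)+L(\zeta,v_i)\le G(\zeta,DW(\zeta))+\alpha\quad\text{if }\theta_i(\zeta)>0.\tag{16}$$

*Step 2. The induction.* Divide $[\alpha,1-\alpha]$ into equal steps of small length $\Delta$. We claim that, at each node $r$, there is a continuous family $(z_\lambda,u_\lambda)$, $\lambda\in K$, such that

$$\Phi_r(z_\lambda,u_\lambda)\le c(r),\qquad|z_\lambda-z_0|\le\rho,\qquad(z_\lambda,u_\lambda)=(z_0,\gamma(\lambda))\ \text{ on }\partial K.\tag{17}$$

For $r=\alpha$, take $z_\lambda=z_0$. Let $u_\lambda$ equal $\gamma(\lambda/|\lambda|)$ on $[0,|\lambda|)$ and a fixed element of $\Gamma$ afterward. Then (17) follows from (12).

Suppose that (17) holds at a node $r<1-\alpha$. Write

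$$\phi_\lambda=\Phi_r(z_\lambda,u_\lambda),\qquad g_\lambda=g(Z_r(z_\lambda,u_\lambda)).$$

Choose continuous functions $\chi_1,\chi_2:K\to[0,1]$ with

$$\chi_1=0\ \text{ if }\phi_\lambda\le c_0+\alpha,\qquad\chi_1=1\ \text{ if }\phi_\lambda\ge c_0+2\alpha,$$

$$\chi_2=0\ \text{ if }g_\lambda\le\alpha,\qquad\chi_2=1\ \text{ if }g_\lambda\ge2\alpha.$$

Since $J_r\le I$, we have $\chi_1=0$ on $\partial K$. All error terms below are uniform in $r$, in $\lambda$, and in the family.

*Step 3. Moving the initial point.* Apply Lemma 2.5, with $\beta=\Delta$, to the coefficients $b,S$ of (15) on the compact set $\{\lambda:g_\lambda\ge\alpha\}$. Put

$$z'_\lambda=z_\lambda+\chi_1\chi_2\sqrt{T\Delta}\;e(\lambda),$$

with $z'_\lambda=z_\lambda$ outside that set. This family is continuous, and $|z'_\lambda-z_0|\le2\rho$ for small $\Delta$. By (15),

$$\Phi_r(z'_\lambda,u_\lambda)\le\phi_\lambda-(\chi_1\chi_2)^2T\Delta+O(\Delta^{3/2}).\tag{18}$$

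*Step 4. Changing the control.* Let $\zeta_\lambda=Z_r(z'_\lambda,u_\lambda)$. Outside $[r,r+\chi_1\Delta]$, set $u'_\lambda=u_\lambda$. On this interval, let $u'_\lambda$ take the values $v_1,v_2,\dots$ in succession, for the durations $\theta_i(\zeta_\lambda)\chi_1\Delta$. The family $u'_\lambda$ is continuous in measure, and nothing has changed on $\partial K$.

We estimate $\phi'_\lambda=\Phi_{r+\Delta}(z'_\lambda,u'_\lambda)$ in three cases.

If $\chi_1<1$, then $\phi'_\lambda\le c_0+2\alpha+O(\Delta)$, whereas $c(r+\Delta)\ge c_0+3\alpha$.

If $\chi_1=\chi_2=1$, the gain $T\Delta$ in (18) covers the whole step. Thus, $\phi'_\lambda\le c(r)+O(\Delta^{3/2})$, whereas $c'\ge10\alpha$.

If $\chi_1=1$ and $\chi_2<1$, then $g_\lambda<2\alpha$, and hence $g(\zeta_\lambda)\le3\alpha$ for small $\Delta$. Let $s'$ be the time component of $z'_\lambda$. By (18), (16), and (13),

$$\phi'_\lambda\le c(r)+(1-s')(\eta(\zeta_\lambda)+4\alpha)\Delta+o(\Delta)\le c(r)+(c'(r)-\alpha)\Delta+o(\Delta).$$

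In every case, $\phi'_\lambda\le c(r+\Delta)$, provided that $\Delta$ was chosen small enough. By (14), $|z'_\lambda-z_0|\le\rho$. This proves (17) at the next node.

*Step 5. Conclusion.* At $r=1-\alpha$, relations (12) and (17) yield

$$I(z_0,u_\lambda)\le c(1)+(C_1+1)\alpha=c_0+\int_s^1\eta\,dt+(2C_1+11)\alpha.$$

The map $\lambda\mapsto u_\lambda$ extends $\gamma$. Since $\alpha$ is arbitrarily small, the theorem follows. □

For the converse, we need some terminology. A space is *$k$-connected* if it is nonempty and every continuous map into it from a $j$-sphere, $0\le j\le k$, extends to the ball. By the *sublevel sets* we mean all the sets

$$\{u\in U_{ad}[s,1]:J(s,y;u)<c\},\qquad(s,y)\in[0,1)\times R^d,\quad c>V(s,y).$$

**Proposition 3.1.** Suppose that the sublevel sets are $k$-connected, and let $z\in Q$.

(i) If $\dim D^+V(z)\le k+1$, then $D^+V(z)=A(z)$.

(ii) If $\dim D_x^+V(z)\le k+1$, then $D_x^+V(z)=\Psi(z)$.

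**Proof.** (i) The case of dimension zero is clear. Otherwise, let $P$ lie in the relative interior of $D^+V(z)$, and let $P+Y$ be the affine hull of this set. Choose $a>0$ such that $P+v\in D^+V(z)$ for all $v\in Y$ with $|v|\le a$. Let $B_\theta$ be the closed ball of small radius $\theta$ in $Y$.

We first construct a continuous family $u_\lambda$, $\lambda\in B_\theta$, with

$$\omega(\lambda,u_\lambda)<\theta^2,\qquad\text{where }\omega(\lambda,u)=I(z+\lambda,u)-V(z+\lambda).\tag{19}$$

We use the standard induction over skeleta. Triangulate $B_\theta$ so finely that $\omega(\cdot,u)$ oscillates by less than $\epsilon$ on every simplex, for every $u$. At the vertices, choose controls with $\omega<\epsilon$. Suppose that $\omega(\lambda,u_\lambda)<(2i-1)\epsilon$ on the $(i-1)$-skeleton, and fix a point $\lambda_0$ of an $i$-simplex. The boundary of this simplex is mapped into $\{u:\omega(\lambda_0,u)<2i\epsilon\}$. Since $i-1\le k$, the map extends over the simplex within this set. The extension satisfies $\omega(\lambda,u_\lambda)<(2i+1)\epsilon$. Taking $\epsilon=\theta^2/(2k+3)$ gives (19).

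Put $P_\lambda=DI(z,u_\lambda)$. For $|\lambda|=\theta$, use (19), and then (8) with the supergradient $P-a\lambda/\theta$. We obtain

$$\begin{aligned}V(z)+P_\lambda\cdot\lambda&\le I(z,u_\lambda)+P_\lambda\cdot\lambda\le V(z+\lambda)+C\theta^2\\&\le V(z)+P\cdot\lambda-a\theta+C'\theta^2.\end{aligned}$$

Thus, $(P_\lambda-P)\cdot\lambda<0$ on $\partial B_\theta$ for small $\theta$. By Brouwer's theorem, there is $\lambda\in B_\theta$ with $P_\lambda-P\perp Y$. The corresponding control satisfies $I(z,u_\lambda)\le V(z)+C\theta$.

Letting $\theta\downarrow0$, we find $P'\in A(z)$ with $P'-P\perp Y$. Since $A(z)\subset P+Y$, it follows that $P'=P$. The set $A(z)$ is closed, so it contains all of $D^+V(z)$.

(ii) Repeat the argument for $y\mapsto V(s,y)$, with $I_y$ in place of $DI$. □

**Theorem 3.2.** Assume (A1)–(A3). For an integer $0\le k\le d$, the following statements are equivalent:

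(a) $\mathcal H^{d-k}(\Sigma)=0$;

(b) all sublevel sets are $k$-connected;

(c) $D^+V(z)=A(z)$ at every $z\in Q$ with $\dim D^+V(z)\le k+1$;

(d) $\dim D^+V(z)\ge k+2$ at every $z\in\Sigma$.

**Proof.** If (a) holds, then $\mathcal H^{d-j}(\Sigma)=0$ for all $j\le k$. On a sphere mapped into $\{J<c\}$, the maximum of $J$ is less than $c$. Theorem 3.1 with $\eta=0$ therefore gives (b). Proposition 3.1 shows that (b) implies (c). Lemma 2.2(ii) shows that (c) implies (d).

Assume (d). If $k=d$, then $\Sigma$ is empty. If $k<d$, then $\Sigma$ has $\sigma$-finite $\mathcal H^{d-k-1}$ measure by Lemma 2.3. In both cases, (a) holds. □

**Remark 3.1.** Suppose that $\Sigma\ne\emptyset$, and put $m=\min_{z\in\Sigma}\dim D^+V(z)$. By Theorem 3.2 and Lemma 2.3, the $\mathcal H^{d+1-m}$ measure of $\Sigma$ is positive and $\sigma$-finite. Thus, $\Sigma$ has the integer codimension $m$, and $m-1$ is the lowest dimension of a sphere that cannot be filled in some sublevel set. For cut loci of smooth Riemannian manifolds, integrality of the dimension is due to Itoh and Tanaka (Ref. 16).

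Say that $C_{sy}$ has a *trap* if the infimum of $J$ over some path component of one of its sublevel sets is greater than $V(s,y)$. This is what we mean by a suboptimal valley. Every nonglobal local minimum surrounded by a barrier of positive height produces a trap.

**Corollary 3.1.** Under (A1)–(A3), the following statements are equivalent:

(a) $\mathcal H^d(\Sigma)>0$;

(b) some problem $C_{sy}$ has a trap;

(c) $C_{sy}$ has a trap for all $(s,y)$ in a nonempty open set;

(d) $\Psi(z)$ consists of exactly two points for some $z\in Q$.

**Proof.** If (a) fails, all sublevel sets are path connected, so there is no trap. Moreover,

$$\Psi(z)=\bigcap_{c>V(z)}\overline{\{I_y(z,u):I(z,u)<c\}}$$

is a nested intersection of compact connected sets, and is therefore connected. Hence, each of (b), (c), (d) implies (a).

Assume (a). By Theorem 3.2, there is $z\in\Sigma$ at which $D^+V(z)$ is a nondegenerate segment $[P_0,P_1]$. Its endpoints belong to $A(z)$. The concave function $G(z,\cdot)$ vanishes at the endpoints and is positive somewhere, so it is positive on the open segment. Thus, $A(z)=\{P_0,P_1\}$, and (d) follows from Lemma 2.2(ii).

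Write $P_1-P_0=3be$, with $b>0$ and $|e|=1$. For small $a>0$, the set $\{I(z,\cdot)<V(z)+a\}$ is the disjoint union of two open sets $\mathcal U_0,\mathcal U_1$, where $|DI(z,u)-P_i|<b$ on $\mathcal U_i$. The infimum of $I(z,\cdot)$ over each of them is $V(z)$. At $z'=z+\theta e$,

$$\inf_{\mathcal U_1}I(z',\cdot)\ge V(z)+\theta(P_1\cdot e-b)-C\theta^2\ge V(z')+2b\theta-C'\theta^2.$$

For small $\theta$, this exceeds $V(z')$. Also, the set $\{I(z',\cdot)<V(z)+a/2\}$ meets $\mathcal U_1$ and is contained in $\mathcal U_0\cup\mathcal U_1$. Any of its path components that meets $\mathcal U_1$ gives a trap. These properties persist near $z'$, since $I$ is Lipschitz in $z$ uniformly in $u$. This proves (c), and hence (b). □

We now determine when the adjoints exhaust the superdifferential in (5).

**Theorem 3.3.** Under (A1)–(A3), the following statements are equivalent:

(a) $\Sigma=\emptyset$;

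(b) all sublevel sets are $k$-connected for every $k$;

(c) $\mathcal H^1(\Sigma)=0$;

(d) $D_x^+V(z)=\Psi(z)$ for every $z\in Q$.

In particular, they all hold if $V$ is differentiable on $Q$.

**Proof.** Theorem 3.1 shows that (a) implies (b). By Theorem 3.2, statement (c) is equivalent to $(d-1)$-connectedness of the sublevel sets. Hence, (b) implies (c), and (c) implies (d) by Proposition 3.1(ii).

Assume (d). Let $z=(s,y)\in Q$ and $(p,q)\in D^+V(z)$. For $0<t<s$, let $x_t$ maximize

$$V(t,x)-q\cdot x-\kappa|x-y|^2\quad\text{over }|x-y|\le1.$$

At $t=s$, the unique maximizer is $y$, by (8). Hence, $x_t\to y$ as $t\uparrow s$. For $t$ close to $s$,

$$q_t=q+2\kappa(x_t-y)\in D_x^+V(t,x_t)=\Psi(t,x_t).$$

By Lemma 2.2, $(\bar H(t,x_t,q_t),q_t)\in D^+V(t,x_t)$. The second inequality in (8) now gives

$$(p-\bar H(t,x_t,q_t))(s-t)+2\kappa|x_t-y|^2\le\kappa(s-t)^2+\kappa|x_t-y|^2.$$

Thus, $p-\bar H(t,x_t,q_t)\le\kappa(s-t)$. In the limit, $p\le\bar H(z,q)$, which proves (a). The last assertion follows from Remark 2.1. □

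To discuss sufficiency of the MP, let $\Gamma$ be compact and admit relaxed controls, that is, measurable maps into the probability measures on $\Gamma$. We use the following standard facts (Ref. 17). The relaxed problems have the same value function $V$. Relaxed controls form a compact space, and the trajectory and cost depend continuously on the initial state and the relaxed control. Optimal relaxed controls exist and satisfy (2) and (3), with the data averaged. We call any relaxed control satisfying (2) and (3) an *extremal*.

**Theorem 3.4.** Assume (A1)–(A3), and let $\Gamma$ be compact.

(i) $\Sigma=\emptyset$ if and only if every point of $[0,1]\times R^d$ lies on an optimal relaxed trajectory that starts at time $0$.

(ii) If every extremal of every problem $C_{sy}$ is optimal, then $\Sigma=\emptyset$.

(iii) Let $\Sigma=\emptyset$. Suppose that all extremals on $[s,1]$ with a given terminal state, whatever their initial states, have the same pair $(x,\psi)$. Then they are optimal.

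In particular, if $\bar H$ has a locally Lipschitz gradient, then the MP is sufficient for all relaxed problems if and only if $\Sigma=\emptyset$.

**Proof.** (i) The proof of Lemma 2.2(iii) applies to relaxed trajectories and gives the "if" part.

Conversely, let $\Sigma=\emptyset$, $z=(t,x)\in Q$, and $0<\alpha<t$. The graphs of all trajectories on $[\alpha,t]$ that end at $z$ lie in a compact set $E\subset Q$. Lemma 2.4, with $k=d$ and $\eta=0$, gives $W$ such that $|W-V|\le\alpha$ and $G(\cdot,DW)<\alpha$ on $E$.

Proceed backward from $z$ in short steps. At each step, choose a constant control for which $DW\cdot F+L<\alpha$ at the current point. If the steps are short enough, the resulting trajectory satisfies

$$\int_\alpha^tL\,d\tau+V(z)\le V(\alpha,x(\alpha))+4\alpha.$$

Extend it arbitrarily to time $0$ and optimally to time $1$. This gives a $C\alpha$-optimal trajectory through $z$. By compactness, a limit as $\alpha\downarrow0$ is optimal. A further limit covers $t=0$ and $t=1$.

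(ii) Suppose that $z\in\Sigma$, and take an optimal extremal starting at $z$. The state equation, the adjoint equation, and the maximum condition form the inclusion

$$(\dot x,\dot\psi)\in\operatorname{co}\{(f,-f_x^T\psi-L_x)(t,x,v):H(t,x,v,\psi)=\bar H(t,x,\psi)\}.$$

The right-hand side is upper semicontinuous, with nonempty compact convex values. The solution can therefore be continued backward for a short time (Ref. 18). By measurable selection, the continuation is an extremal. It meets $\Sigma$ after its initial time, so it is not optimal.

(iii) By (i), some optimal extremal on $[s,1]$ has the given terminal state. Along any extremal, the running cost equals $-\bar H(t,x,\psi)-\psi\cdot\dot x$. Hence, extremals with the same $(x,\psi)$ have the same cost.

Finally, if $\bar H$ has a locally Lipschitz gradient, every extremal solves $\dot x=-\bar H_q$, $\dot\psi=\bar H_x$. The pair $(x,\psi)$ is then determined by $x(1)$. □

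**Example 3.1.** The shock set cannot be replaced by the nondifferentiability set. Take the example of Ref. 2, in which $d=1$, $f=xu$, $\Gamma=[0,1]$, $L=0$, and $h=-x$. The function $V$ is nondifferentiable exactly on the line $x=0$, which has positive $\mathcal H^1$ measure. On this line, $\bar H=0$ and

$$D^+V(s,0)=\{0\}\times[-e^{1-s},-1].$$

Thus, $\Sigma=\emptyset$. Every control is optimal from $(s,0)$, and the adjoints $\psi(s)=-\exp\int_s^1u\,dt$ fill the whole interval, as Theorem 3.3 requires.

**Example 3.2.** Every codimension $1\le m\le d$ occurs, and (11) is sharp. Let $\Gamma$ be the unit ball of $R^d$, and let $f=u$, $L=0$, and $h=-|x'|^2$, where $x'$ consists of the first $m$ coordinates. Then

$$V(t,x)=-(|x'|+1-t)^2,\qquad\Sigma=Q\cap\{x'=0\},\qquad\delta=2(1-t)\ \text{ on }\Sigma.$$

From $(s,0)$, the constant unit controls in $R^m\times\{0\}$ form an $(m-1)$-sphere of cost $-(1-s)^2$. By Brouwer's theorem, any filling of this sphere contains a control with $x'(1)=0$, whose cost is $0$. The barrier is therefore $(1-s)^2=\int_s^12(1-t)\,dt$.

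**Example 3.3.** Theorem 3.2 fails if $h$ is only Lipschitz. Let $d=2$, $f=u$, $L=0$, and

$$\Gamma=\{|u_1|+|u_2|\le1\},\qquad h=\cos x_1+|x_2|.$$

Since the cosine is 1-Lipschitz, it is optimal to reduce $|x_2|$ first. Thus, $V$ depends only on $x_1$ and $t+|x_2|$. Every point of $Q$ is then a noninitial point of an optimal trajectory. The argument of Lemma 2.2(iii), with remainder $o(\theta)$, shows that $G\le0$ on every superdifferential. Nevertheless, the set $\{J(0,0;\cdot)<1\}$ is disconnected. It contains controls with $x_1(1)=1$ and with $x_1(1)=-1$, but none with $x_1(1)=0$.

## 4. Conclusions

Relation (6) holds along optimal trajectories. Under (A1)–(A3), the set on which it fails determines the connectivity of the cost landscape over the whole family $C_{sy}$. Shocks of codimension one produce traps. Shocks of higher codimension produce higher homotopy in some sublevel sets, but no traps. If there are no shocks, all sublevel sets have trivial homotopy groups, and every supergradient in the state is a limiting adjoint. Thus, the differentiability of $V$ assumed in classical DP restricts the cost functional at every level.

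The equivalences concern all initial data together, while Theorem 3.1 gives a sufficient condition for a single problem. Example 3.3 shows that the results do not extend to the Lipschitz setting of Ref. 1. We do not know whether Theorem 3.2 holds for the continuously differentiable data of Ref. 2, since Lemma 2.4 uses the Lipschitz continuity of the derivatives. Endpoint and state constraints are not covered.
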